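# Mode Reduction for Markov Jump Systems without Separation or Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov jump linear system (MJS) can be simplified when its modes form $r$ hidden clusters inside which the dynamics and the mode-to-cluster transition probabilities nearly agree. Du, Balzano, and Ozay guarantee such a reduction if the clusters are well separated and, in the lumpable case, the chain is close to a reversible one whose leading eigenvectors reveal them. We remove these assumptions. Given only their bounds on the perturbation summed within clusters, a randomized polynomial-time algorithm finds at most $r$ clusters in which any two modes differ by $O(\log\log r)$ times those bounds. Under the randomized exponential time hypothesis, no polynomial-time algorithm achieves $o(\log\log r)$, even with $r^2$ clusters. The hidden partition is recovered exactly whenever no merger of its clusters meets the algorithm's tolerance. For mean-square stable systems with small perturbations and synchronized modes, the trajectory error is linear in the perturbation, improving the earlier square-root bound.

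## I. Introduction

Switched models of systems with many components, faults, or operating conditions can have a very large number of modes. Stability tests and controller synthesis become more expensive with every mode, so it is useful to merge modes that behave alike. In a Markov jump linear system (MJS), two modes behave alike if they have similar dynamics and similar probabilities of jumping into each cluster. The second requirement depends on the clusters being sought, and this is the main difficulty.

Du, Balzano, and Ozay [1] formulated this problem for $s$ modes and $r$ hidden clusters. They measured the disagreement within clusters by three totals $\epsilon_A,\epsilon_B,\epsilon_T$. Their clustering theorems [1, Theorems 1 and 2] require these totals to be small relative to a singular value that measures cluster separation. The lumpable case also requires a nearby reversible chain with an informative spectrum, and $\epsilon_T=O(s^{-2})$. Their approximation, stability, and control results then assume that the clustering is exact.

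We show that the perturbation bounds alone suffice for reduction, and we determine the price of having nothing else. The contributions are as follows.

- For every instance of the problem in [1], a randomized polynomial-time algorithm finds at most $r$ clusters, with disagreements at most $O((\log\log r)/(m-1))$ times $\epsilon_A,\epsilon_B,\epsilon_T$. Here $m\ge2$ is a lower bound on the sizes of the non-singleton hidden clusters.
- Under a margin condition, the algorithm recovers the hidden partition without reversibility or a spectral gap. It multiplies the exact-recovery threshold of [1, Theorem 1] by a factor of order $m/\log\log r$.
- Under the randomized exponential time hypothesis, the order $\log\log r$ is optimal for polynomial time when $m=2$.
- For mean-square stable systems and small perturbations, the reduced MJS has trajectory error linear in the perturbation under mode synchrony. Without inputs, its Wasserstein error of order $\ell\in[1,2]$ decays exponentially in time.

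## II. Related Work

**Spectral Clustering:** The closest work is [1]. Zhang and Wang [2] recover lumpable partitions that correspond to the leading dynamics of a chain. Nilsson Jacobi [3] proposes a spectral method for non-reversible chains.

**Partition Refinement:** Exact lumpings can be computed by repeatedly splitting clusters [4]. Kiefer and Tang [5] give an approximate version, which is the starting point of our algorithm. They bound its error and assess the size of its output experimentally. They also prove that minimizing the size for a prescribed per-state perturbation is NP-hard. See [6], [7] for related algorithms and hardness results. We control size and error together, using the summed perturbations of [1].

**Random Decompositions:** Our splitting rule combines Seymour's choice of scale [8] with truncated exponential radii [9]. These tools also underlie directed low-diameter decompositions [10]. The closest technical result is by Haeupler, Hladík, Wang, and Zhang [11], who keep an edge set of small total length uncut with inverse-polynomial probability. Lemma 2 adapts that kind of estimate to a distance that changes after every split, with a loss depending on $r$ instead of $s$. Random partitions were applied to sum-of-radii clustering in [12].

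**Hardness:** Chen, van Breugel, and Worrell [13] simulate monotone gates by bisimulation, and Marx [14] uses hashing in monotone circuits to decode short lists. We borrow both ideas. The new ingredient is the construction in Lemmas 4 and 5, which forces short lists at tolerance $\log\log r$.

**Table 1. Guarantees for approximate lumping**

| Reference | Additional assumptions | Clusters | Conclusion |
|---|---|---|---|
| [1, Theorem 1] | Nearly equal rows, separation | $r$ | Misclustering bound |
| [1, Theorem 2] | Near reversibility, informative spectrum, separation | $r$ | Misclustering bound |
| [5] | None | Assessed experimentally | Error bound |
| Theorem 1 (T2) | Margin | $r$ | Exact recovery |
| Theorem 2 | None beyond Problem 1 | At most $r$ | Loss $O(\log\log r)$ |

Section III states the problem. Section IV presents the algorithm, its guarantees, and the lower bound. Section V compares the original and reduced systems. The proofs are in the appendices.

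## III. Preliminaries and Problem Setup

We write $[s]=\{1,\dots,s\}$ and $T(i,C)=\sum_{j\in C}T(i,j)$, and $\log$ has base two. A partition $P$ *coarsens* $Q$ if every cluster of $Q$ lies inside a cluster of $P$.

### A. Preliminaries

The system $\Sigma$ is
$$x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t,$$
where $\omega_t$ is a Markov chain on $[s]$ with transition matrix $T$. Ergodicity is not assumed. As in [1], a partition $\hat\Omega$ defines a reduced system $\hat\Sigma$ by averaging:
$$\big(\hat A_k,\hat B_k,\hat T(k,l)\big)=\frac1{|\hat\Omega_k|}\sum_{i\in\hat\Omega_k}\big(A_i,B_i,T(i,\hat\Omega_l)\big).\tag{1}$$
The *disagreements* $\eta_A,\eta_B,\eta_T$ of $\hat\Omega$ are the maxima, over $i,j$ in a common cluster, of
$$\|A_i-A_j\|_F,\qquad\|B_i-B_j\|_F,\qquad\sum_l|T(i,\hat\Omega_l)-T(j,\hat\Omega_l)|.$$

### B. Problem Formulation

**Problem 1 (Lumpable Case).** We are given $\Sigma$, an integer $2\le r<s$, and $\epsilon_A,\epsilon_B,\epsilon_T>0$. Some unknown partition $\Omega=\{\Omega_1,\dots,\Omega_r\}$ satisfies
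$$\sum_k\sum_{i,j\in\Omega_k}\|A_i-A_j\|_F\le\epsilon_A,\qquad\sum_k\sum_{i,j\in\Omega_k}\|B_i-B_j\|_F\le\epsilon_B,$$
$$\sum_{k,l}\sum_{i,j\in\Omega_k}|T(i,\Omega_l)-T(j,\Omega_l)|\le\epsilon_T,$$
where pairs are ordered. Find a partition with at most $r$ clusters and small disagreements.

These are the perturbation conditions of [1, Problem 1]. The aggregatable setting [1, Problem 2], which compares entire rows of $T$ in $\ell_1$, is a special case. Let $m\ge2$ be a known lower bound on the sizes of the non-singleton clusters of $\Omega$. The choice $m=2$ is always valid.

Fix a pseudometric $d_0$ on the modes and a weight $\alpha\ge0$. For a partition $P$, set
$$d_P(i,j)=d_0(i,j)+\alpha\sum_{C\in P}|T(i,C)-T(j,C)|.$$
The triangle inequality gives
$$d_P\le d_Q\quad\text{whenever }P\text{ coarsens }Q.\tag{2}$$
Let $\Delta(P)$ be the maximum, and $W(P)$ the sum, of the $d_P$-diameters of the clusters of $P$. The *margin* of $\Omega$ is the least cost of merging some of its clusters:
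$$\mu(\Omega)=\min\{\Delta(P):P\text{ coarsens }\Omega,\ P\ne\Omega\}.$$

## IV. Refinement-based Mode Reduction for MJS

Algorithm 1 starts with one cluster and splits any cluster that is too wide. Until a hidden cluster is cut, (2) ensures that all hidden clusters remain narrow in the current distance. The random radii are designed to avoid such a cut throughout a trial with inverse-polynomial probability.

**Algorithm 1: Randomized Refinement for MJS**

*Input:* $\Sigma,d_0,\alpha,r$, a scale $w>0$, an integer $K\ge1$, and $\delta\in(0,1/2]$.

Put $R=(\log r)^{1/K}$ and perform $\lceil e\,s^{R+1}\ln(1/\delta)\rceil$ independent trials. A trial starts from $P=\{[s]\}$ and repeats these steps while $|P|\le r$ and $\Delta(P)>4Kw$.

1. Choose $x,x'$ in a cluster $C$ with $d_P(x,x')>4Kw$. Their balls of radius $2Kw$ in $C$ are disjoint. Let $x$ be the one with the smaller ball, and put $\mathcal B(\theta)=\{i\in C:d_P(x,i)\le\theta w\}$.
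2. For $0\le j\le K$, put $\beta_j=\min\{\log(|C|/|\mathcal B(2j)|),\log r\}$. Choose $j\in[K]$ with $\beta_{j-1}\le R\beta_j$.
3. Put $q=2^{-\beta_{j-1}}$ and draw $U\in[0,2]$ with density proportional to $q^u$. Split $C$ into $C'=\mathcal B(2j-2+U)$ and $C\setminus C'$.

*Output:* among the final partitions with at most $r$ clusters, one $\hat\Omega$ of least $W$, and its system (1). Report failure if there is none.

The index in step 2 exists because $1\le\beta_K\le\dots\le\beta_0\le R^K$. A trial makes at most $r$ splits, each costing $O(s^2)$ operations once $d_0$ is tabulated.

### A. Theoretical Guarantees for Refinement

**Theorem 1.** *Let $\Omega$ be any partition with $r\ge2$ clusters and $W(\Omega)\le w$. With probability at least $1-\delta$, Algorithm 1 returns a partition $\hat\Omega$ with the following properties.*

- *(T1) It has at most $r$ clusters, and $\Delta(\hat\Omega)\le4Kw$.*
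- *(T2) If $\mu(\Omega)>4Kw$, then $\hat\Omega=\Omega$.*

Specializing the distance gives the main guarantee.

**Theorem 2.** *Consider any instance of Problem 1. Run Algorithm 1 with*
$$d_0(i,j)=\frac{\|A_i-A_j\|_F}{\epsilon_A}+\frac{\|B_i-B_j\|_F}{\epsilon_B},\qquad\alpha=\frac1{\epsilon_T},\qquad w=\frac3{2(m-1)},$$
*and $K=\max\{1,\lceil\log\log r\rceil\}$. After tabulating $d_0$, it uses $O(rs^5\ln(1/\delta))$ operations. With probability at least $1-\delta$, it returns at most $r$ clusters with*
$$\max\Big\{\frac{\eta_A}{\epsilon_A},\frac{\eta_B}{\epsilon_B},\frac{\eta_T}{\epsilon_T}\Big\}\le\frac{6K}{m-1}.\tag{3}$$

There is therefore no loss at all once $m\ge6K+1$. Other values of $K$ also give (3). For any fixed $c>0$, taking $K\ge c\log\log r$ keeps the time polynomial, while $K=1$ gives a constant loss in time $s^{O(\log r)}$.

We count operations on real numbers. For rational data, one can round $d_0$ up to multiples of $w/r$, which preserves the triangle inequality and adds at most $w$ to $W(\Omega)$. Steps 2 and 3 then need only inverse-polynomial accuracy. This gives polynomial bit complexity with different constants.

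*Comparison with [1, Theorem 1].* That theorem uses a weighted feature matrix $\Phi$, its cluster average $\bar\Phi$ of rank $r$, and the Euclidean norm $\epsilon_{Agg}$ of the three weighted perturbations. Let $n_{\max}$ be the largest cluster size. Its exact-recovery condition requires
$$\epsilon_{Agg}\le\frac{\sigma_r(\bar\Phi)}{8\sqrt{2n_{\max}}}.$$
Take $\alpha=0$ and let $d_0$ be the Euclidean distance between rows of $\Phi$. Lemma 1 permits $w=\sqrt3\,\epsilon_{Agg}/(2(m-1))$. Apply $\bar\Phi^\top$ to $\mathbf 1_{\Omega_k}/|\Omega_k|-\mathbf 1_{\Omega_l}/|\Omega_l|$, which lies in the column space of $\bar\Phi$. This shows that the distances between centroids, and hence $\mu(\Omega)$, are at least $\sigma_r(\bar\Phi)\sqrt{2/n_{\max}}$. So (T2) gives exact recovery when
$$\epsilon_{Agg}<\frac{m-1}{K}\cdot\frac{\sigma_r(\bar\Phi)}{\sqrt{6n_{\max}}}.$$
This threshold is more than $4(m-1)/K$ times the earlier one.

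*Comparison with [1, Theorem 2].* Besides its spectral assumptions, that theorem requires $\epsilon_T\le\pi_{\min}/\sum_{i\ge2}(1-\lambda_i(T))^{-1}$, where $\pi$ is the stationary distribution. Each summand has real part at least $1/2$, so this forces $\epsilon_T\le2/(s(s-1))$.

In contrast, consider $r\ge3$ clusters of size $m$ arranged in a cycle. From $\Omega_k$, the chain enters $\Omega_k$ or $\Omega_{k+1}$ with probability $1/2$ each, up to an $\ell_1$ error of $1/4$ per mode. Only $\Omega_1$ has distinctive dynamics: $d_0=1$ between $\Omega_1$ and its complement, and $d_0=0$ otherwise. Take $\alpha=1$.

A coarsening with $\Delta<1/2$ that merges $\Omega_k$ with $\Omega_l$ must also merge $\Omega_{k+1}$ with $\Omega_{l+1}$. It thus merges $\Omega_1$ with another cluster, which is impossible. Hence $\mu(\Omega)\ge1/2$, and (T2) with Lemma 1 gives exact recovery for all $\epsilon_T<(m-1)/(4K)$.

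The two recovery hypotheses are not nested, since spectral features can distinguish clusters that may be merged at no cost. Theorem 2 still applies to those instances.

### B. Optimality of the Loss

The *randomized exponential time hypothesis* (rETH) is the bounded-error form of the hypothesis in [15]. It asserts that, for some $c>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$ with error at most $1/3$.

**Theorem 3.** *Assume rETH, and let $g(r)=o(\log\log r)$. No randomized polynomial-time algorithm can, on every rational instance of Problem 1 with $\epsilon_A=\epsilon_B=\epsilon_T=\epsilon$, return with probability at least $2/3$ a partition with at most $r^2$ clusters and $\eta_A,\eta_T\le g(r)\epsilon$. This holds even for scalar systems with $A_i\in\{1/4,1/2\}$, $B_i=0$, and entrywise positive $T$.*

Under rETH, Theorems 2 and 3 thus identify $\log\log r$ as the optimal order of the worst-case loss in polynomial time.

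## V. Approximation Guarantees

We next compare $\Sigma$ and $\hat\Sigma$ without assuming $\hat\Omega=\Omega$. Suppose $\Sigma$ is mean-square stable (MSS). By the coupled Lyapunov criterion [16, Chapter 3], there are symmetric matrices $X_i$ and numbers $\kappa\ge1$ and $\lambda\in(0,1)$ with
$$I\preceq X_i\preceq\kappa^2I,\qquad A_i^\top\Big(\sum_jT(i,j)X_j\Big)A_i\preceq\lambda^2X_i.\tag{4}$$
Put $\lambda_0=\lambda+\kappa\eta_A$, $\lambda_1=\lambda_0\sqrt{1+\kappa^2\eta_T/2}$, and $\bar B=\max_i\|B_i\|$. Let $\mathcal W_\ell$ denote the $\ell$-Wasserstein distance.

**Theorem 4.** *Let $\Sigma$ satisfy (4), let $\hat\Omega$ be any partition, and let $\hat x_0=x_0$ be deterministic.*

*(T1) Suppose $\lambda_0<1$, the mode $\hat\omega_t$ is always the cluster of $\omega_t$, and both systems receive the same deterministic inputs with $\|u_t\|\le\bar u$. Then*
$$\big(\mathbb E\|x_t-\hat x_t\|^2\big)^{1/2}\le\kappa^2t\lambda_0^{t-1}\eta_A\|x_0\|+\frac{\kappa\bar u}{1-\lambda}\Big(\eta_B+\frac{\kappa\bar B\eta_A}{1-\lambda_0}\Big).$$

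*(T2) Suppose $\lambda_1<1$ and the inputs vanish. Let $\hat\omega_t$ follow $\hat T$, starting from the law of the cluster of $\omega_0$. For $1\le\ell\le2$, the laws $p_t,\hat p_t$ of $x_t,\hat x_t$ satisfy*
$$\mathcal W_\ell(p_t,\hat p_t)\le\kappa^2\|x_0\|\Big(t\lambda_0^{t-1}\eta_A+2\lambda_1^t(t\eta_T/2)^{1/\ell}\Big).$$

The proof uses standard Lyapunov and coupling arguments. Together with (3), (T1) gives an error of order $K(\epsilon_A+\epsilon_B)/(m-1)$, compared with $\sqrt{\epsilon_A}+\sqrt{\epsilon_B}$ in [1, Theorem 3]. The Wasserstein bound in [1, Theorem 4] covers all $\ell\ge1$, but it requires stability under arbitrary switching and can grow exponentially in $t$.

The stability and LQR arguments of [1, Theorems 5 and 6] use exact clustering only to obtain the inequalities of Lemma 6 below. They therefore apply to our output, with the disagreements in place of the perturbations.

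## VI. Conclusion and Future Work

Under the summed perturbation conditions of [1], mode reduction needs no separation, reversibility, or spectral information. The worst-case price in polynomial time is of order $\log\log r$, and this is optimal under rETH. We have not optimized the running time or evaluated the algorithm numerically. A deterministic algorithm with the same loss, and the optimal margin for efficient exact recovery, are left open.

## Appendix A. Randomized Refinement — Proof for Theorems 1 and 2

The first lemma converts sums over pairs into diameters.

**Lemma 1.** *For a pseudometric $d$ on a finite set $C$, we have $\sum_{i,j\in C}d(i,j)\ge2(|C|-1)\operatorname{diam}C$.*

*Proof.* Let $x,y$ attain the diameter. Each of the other $|C|-2$ points $z$ has $d(x,z)+d(z,y)\ge d(x,y)$. Add the pair $x,y$ and count both orders. ∎

**Lemma 2.** *Under the assumptions of Theorem 1, a trial ends at a coarsening of $\Omega$ with probability at least $e^{-1}s^{-(R+1)}$.*

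*Proof.* Let $w_k$ be the $d_\Omega$-diameter of $\Omega_k$ divided by $w$, so that $\sum_kw_k\le1$. If $P$ coarsens $\Omega$, let $P[k]$ be its cluster containing $\Omega_k$, and set
$$\Psi(P)=(1+1/r)^{|P|-r}\prod_k|P[k]|^{-(R+1)w_k}.$$
Otherwise set $\Psi(P)=0$. Always $\Psi\le1$, and initially $\Psi\ge e^{-1}s^{-(R+1)}$. It suffices to show that a split does not decrease $\Psi$ in conditional expectation.

Suppose $P$ coarsens $\Omega$ and $C$ is being split. Call $u\in[0,2]$ *bad* if $U=u$ cuts a hidden cluster, and *good* otherwise. By (2), the values that cut $\Omega_k\subseteq C$ form an interval of length at most $w_k$. Let $b(u)$ be the measure of the bad values in $[0,u]$. Then
$$b:=b(2)\le\sum_{\Omega_k\subseteq C}w_k\le1.$$
The function $u-b(u)$ has slope one on good intervals and zero on bad ones. Hence
$$\mathbb E\big[\mathbf 1_{\{U\text{ good}\}}q^{-b(U)}\big]=\frac{1-q^{2-b}}{1-q^2}\ge(1+q)^{-b}.\tag{5}$$
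The inequality holds because $\ln(1-q^{2-b})$ is concave in $b$ and there is equality at $b=0$ and $b=1$.

For good $U$, the new partition $P'$ satisfies
$$\frac{\Psi(P')}{\Psi(P)}=(1+1/r)\,\Gamma^{R+1},\qquad\Gamma=\prod_{\Omega_k\subseteq C}\Big(\frac{|C|}{|P'[k]|}\Big)^{w_k}\ge1.$$
Every hidden cluster that a smaller radius would cut now lies inside $C'$. These clusters have total weight at least $b(U)$. Since $|C|/|C'|\ge2^{\beta_j}$, we get
$$\Gamma^R\ge2^{R\beta_jb(U)}\ge q^{-b(U)}.$$

We also have $(1+1/r)\Gamma\ge(1+q)^b$. This is immediate if $q=1/r$. Otherwise $q=|\mathcal B(2j-2)|/|C|\le|C'|/|C|\le1/2$. Both parts of $C$ then have size at most $(1-q)|C|\le|C|/(1+q)$, so $\Gamma\ge(1+q)^b$.

Multiplying these two estimates and applying (5) gives $\mathbb E\Psi(P')\ge\Psi(P)$. ∎

**Main Proof for Theorem 1.** By Lemma 2, with probability at least $1-\delta$ some trial ends at a coarsening of $\Omega$, which has at most $r$ clusters. Every final partition with at most $r$ clusters has $\Delta\le4Kw$. This proves (T1).

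If $\mu(\Omega)>4Kw$, that trial ends at $\Omega$ itself, so $W(\hat\Omega)\le W(\Omega)\le w$. Let $J$ be the finest common coarsening of $\Omega$ and $\hat\Omega$. Two modes in a cluster of $J$ are joined by a path whose steps each lie in a cluster of $\Omega$ or of $\hat\Omega$. A shortest such path uses each cluster at most once. By (2),
$$\Delta(J)\le W(\Omega)+W(\hat\Omega)\le2w<\mu(\Omega).$$
Thus $J=\Omega$, so $\Omega$ coarsens $\hat\Omega$. Since $\hat\Omega$ has at most $r$ clusters, the two partitions are equal. ∎

**Main Proof for Theorem 2.** The sum of $d_\Omega$ over ordered pairs within clusters is at most $3$. Lemma 1 gives $W(\Omega)\le w$. Each ratio in (3) is at most $\Delta(\hat\Omega)\le4Kw=6K/(m-1)$. Finally, $R\le2$, which gives the operation count. ∎

## Appendix B. Optimality — Proof for Theorem 3

Notation introduced here is local to this appendix. We build a *selector* in which any one of $N$ values can be chosen at cost $2$, while no partition within a tolerance of order $\log\log N$ can choose more than $N^{31/32}$ values. A constant number of selectors will encode a 3-SAT assignment.

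Fix an integer $L\ge64$, and put
$$N=2^{32L},\qquad h=\lfloor\log L\rfloor-6,\qquad M=h+1.$$
A *signal* is an integer vector indexed by modes whose entries sum to zero. Each mode $x$ receives a signal $t_x$, called its *row*. Rows are converted into probabilities at the end. Write $e(x)$ for the unit vector at $x$ and $\|\gamma\|_P=\sum_{C\in P}|\gamma(C)|$. A signal *vanishes* on $P$ if this quantity is zero.

There are two special modes $f,f'$ with zero rows. Write $x\sim y$ when $x,y$ share a cluster of $P$. Call $P$ *admissible* if $f\not\sim f'$ and $\|t_x-t_y\|_P\le h$ whenever $x\sim y$. We use two facts.

- **(F1)** If $P$ is admissible, $x\sim y$, and $t_x-t_y=M\gamma$ for a signal $\gamma$, then $\gamma$ vanishes on $P$. This follows from integrality.
- **(F2)** Let $\Lambda$ be a positive integer with $|\gamma_j(C)|<\Lambda$ for all sets $C$ and all $j$ except possibly the largest. If $\sum_j\Lambda^j\gamma_j$ vanishes on $P$, then so does every $\gamma_j$. This follows by successive reduction modulo $\Lambda$.

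A *group* is a set of new modes whose rows are supported on older modes. A partition of the older modes extends *canonically* to a group: the group forms new clusters, with two modes together exactly when their row difference vanishes.

### A. Simulating Monotone Formulas

Formulas have binary AND and OR gates, and their leaves are variables or constants. We write $G(S)$ for the value of $G$ when $S$ is the set of true variables. Suppose each variable $v$ has a signal $\pi_v$ with $\|\pi_v\|_1\le2$, and put $S(P)=\{v:\pi_v\text{ vanishes on }P\}$.

**Lemma 3.** *For a formula $G$ with $n$ leaves, one can in polynomial time add groups and construct a signal $\gamma$ and a set $Z\supseteq\{0,\gamma\}$ of at most $2n$ signals with the following properties.*

*(a) If $P$ is admissible and $\gamma$ vanishes on $P$, then $G(S(P))$ is true.*

*(b) Suppose $G(S)$ is true. For each $v\in S$, let $Q_v$ be a partition that is canonical on the added groups and on which $\pi_v$ vanishes. Then $Z$ contains a sequence from $0$ to $\gamma$ in which each consecutive difference vanishes on some $Q_v$ with $v\in S$.*

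*Proof.* We use induction. For a variable $v$, the constant true, and the constant false, take $\gamma=\pi_v$, $\gamma=0$, and $\gamma=e(f)-e(f')$, respectively. In each case take $Z=\{0,\gamma\}$.

For $G_1\wedge G_2$, put $\Lambda=1+\|\gamma_1\|_1$ and
$$\gamma=\gamma_1+\Lambda\gamma_2,\qquad Z=Z_1\cup(\gamma_1+\Lambda Z_2).$$
Fact (F2) gives (a), and concatenating the two sequences gives (b).

For $G_1\vee G_2$, add a group of modes $\langle z_1,z_2\rangle$, indexed by $Z_1\times Z_2$, with rows $M(z_1+z_2)$. Define
$$\chi(z_1,z_2)=e\langle z_1,z_2\rangle-e\langle z_1,0\rangle-e\langle0,z_2\rangle+e\langle0,0\rangle,$$
$$\gamma=\chi(\gamma_1,\gamma_2),\qquad Z=\chi(Z_1,\gamma_2)\cup\chi(\gamma_1,Z_2).$$
If $\gamma$ vanishes, the cluster of $\langle\gamma_1,\gamma_2\rangle$ contains $\langle\gamma_1,0\rangle$ or $\langle0,\gamma_2\rangle$. By (F1), $\gamma_2$ or $\gamma_1$ vanishes, which gives (a).

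For (b), suppose by symmetry that $G_1(S)$ is true. If $z-z'$ vanishes on $Q_v$, then $Q_v$ puts $\langle z,z_2\rangle$ and $\langle z',z_2\rangle$ together for every $z_2$. So $\chi(\cdot,\gamma_2)$ maps the sequence for $G_1$ to the required sequence.

Each gate adds at most $4n^2$ modes. The quantity $1+\max_{z\in Z}\|z\|_1$ is submultiplicative at AND gates and at most $5$ elsewhere. All entries therefore have polynomially many bits. ∎

### B. A Long Alternating Path

Identify $[N]$ with the leaves, from left to right, of the complete ordered tree of depth $L$ with $2^{32}$ children per internal node. A leaf counts as lying below itself. Let $\operatorname{val}(i)$ be the exponent of $2$ in $i$, and call $\tau(i)=\operatorname{val}(i)\bmod2$ the *type* of depth $i\ge1$.

**Lemma 4.** *In time $N^{O(1)}$ one can construct a formula $G_y$ on the variables $[N]$ for each non-root node $y$, with the following property. Given $S\subseteq[N]$, call $y$ open if $G_y(S)$ is false. If $|S|>N^{31/32}$, there are a root-to-leaf path $y_0,\dots,y_L$ and depths $1\le i_1<\dots<i_n$ such that:*

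*(i) for $i_1\le i\le i_n$, the node $y_i$ is open exactly when $i\in\{i_1,\dots,i_n\}$;*

*(ii) $\tau(i_j)\ne\tau(i_{j+1})$ for at least $h+3$ indices $j$;*

*(iii) for each $j<n$, some $y_i$ with $i_j\le i<i_{j+1}$ has a downward path to a leaf in $S$ on which no node after $y_i$ is open.*

*Proof.* Let $y$ have depth $i$. Call a depth $k\in[i]$ *thin* for $y$ if no later sibling of the depth-$k$ ancestor of $y$ has a leaf of $S$ below it. Let $n_y(x,k)$ count the thin depths in $(x,k]$. Call a leaf $v$ *rich* if $n_v(0,L)\le L/16$. Let $G_y(S)$ be true when at least one of the following holds.

- (A) A rich leaf precedes all leaves below $y$.
- (B) Some integer $x$ with $0\le x<i-4\cdot2^{\operatorname{val}(i)}$ satisfies $n_y(x,k)\le(k-x)/8$ for all $k\in(x,i]$.

Not being thin is an OR of at most $N$ variables. Richness and (B) are monotone functions of at most $L$ such conditions, so each has a monotone disjunctive normal form in them with at most $2^L$ terms. Hence $G_y$ has a formula of size $N^{O(1)}$.

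A leaf of $S$ is determined by its thin depths and its choices of child at the other depths. Indeed, at a thin depth it must take the last child that has a leaf of $S$ below it. So at most $2^LN^{15/16}=N^{31/32}$ leaves of $S$ are not rich, and a rich leaf exists.

Let $y_0,\dots,y_L$ lead to the first rich leaf $v^*$. Let $x^*$ be the first maximizer of $n_{v^*}(0,x)-x/8$ on $\{0,\dots,L\}$. The maximum is nonnegative, so $x^*\le L/2$. Moreover,
$$n_{v^*}(x^*,k)\le(k-x^*)/8\qquad(x^*<k\le L).\tag{6}$$
Condition (A) fails everywhere on this path. At a depth $i>x^*$, any $x<x^*$ violates the inequality in (B) at $k=x^*$. Together with (6), this shows that for $i>x^*$,
$$y_i\text{ is open}\iff i-x^*\le4\cdot2^{\operatorname{val}(i)}.\tag{7}$$
Let $i_1<\dots<i_n$ list these open depths. Then (i) holds.

For each integer $0\le a\le\lfloor\log L\rfloor-3$, the interval $(x^*+2^{a+1},x^*+2^{a+2}]$ lies in $[1,L]$ and contains an integer of valuation $a$. That depth is open by (7). These depths increase with $a$ and alternate in type, which proves (ii).

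Finally, let $i=i_j$ and $i'=i_{j+1}$. By (7),
$$i'-i\ge2^{\min\{\operatorname{val}(i),\operatorname{val}(i')\}}\ge(i-x^*)/4.$$
So (6) allows at most $5(i'-i)/8$ thin depths in $(x^*,i']$, and some $k\in(i,i']$ is not thin. A later sibling of $y_k$ then has a leaf $v\in S$ below it. Every node from that sibling down to $v$ satisfies (A), because of $v^*$. The path from $y_{k-1}$ to $v$ proves (iii). ∎

### C. The Selector

**Lemma 5.** *In time $N^{O(1)}$ one can construct modes with rows, signals $\pi_v$ with $\|\pi_v\|_1=2$, and partitions $Q_v$, for $v\in[N]$, with the following properties.*

*(a) The modes $f,f'$ are singletons of $Q_v$, and $\pi_v$ vanishes on $Q_v$. Row differences within clusters vanish on $Q_v$, except in one cluster $\{x,y\}$, where $\|t_x-t_y\|_{Q_v}\le2$.*

*(b) Every admissible partition $P$, even after further modes are added, has $|S(P)|\le N^{31/32}$.*

*Proof.* Create modes $p_v,q_v$, whose rows are specified last, and put $\pi_v=e(p_v)-e(q_v)$. Apply Lemma 3 to each $G_y$ to obtain $\gamma_y$ and $Z_y$. Put $\Lambda=1+\max_y\|\gamma_y\|_1$. Write $y^-$ for the parent of $y$, $|y|$ for its depth, and $o$ for the root.

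Define $\zeta_o=0$ and
$$\zeta_{y,z}=\zeta_{y^-}+\Lambda^{|y|}z\quad(z\in Z_y),\qquad\zeta_y=\zeta_{y,\gamma_y}.$$
Add a group with one mode $c[\zeta]$, of row $M\zeta$, for each distinct vector so defined. Abbreviate $e_y=e(c[\zeta_y])$ and $e_{y,z}=e(c[\zeta_{y,z}])$.

Next put $\xi^0_o=\xi^1_o=0$. For a node $y$ with $\tau=\tau(|y|)$ and for $z\in Z_y$, define
$$\xi_{y,z}=\xi^\tau_{y^-}+(-1)^\tau(e_{y,z}-e_{y^-}),\qquad\xi^\tau_y=\xi_{y,\gamma_y},\qquad\xi^{1-\tau}_y=\xi^{1-\tau}_{y^-}.$$
Telescoping gives
$$\xi^0_y-\xi^1_y=e_y-e_o.\tag{8}$$
Add a group with one mode $a[\xi]$, of row $\xi$, for each distinct vector so defined, and write $a^\tau_y=a[\xi^\tau_y]$. For each leaf $v$, add two further modes $b^0_v,b^1_v$ with rows $\xi^0_v,\xi^1_v$.

To define $Q_v$, join $p_v$ with $q_v$, and leave $f,f'$ and the other $p$- and $q$-modes as singletons. Extend canonically through the groups. Make $\{b^0_v,b^1_v\}$ a cluster. For $v'\ne v$, put each $b^\tau_{v'}$ into the cluster of $a^\tau_{v'}$.

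Finally, list the pairs $(x_j,x'_j)$ that share a cluster of $Q_v$, and set
$$t_{q_v}=0,\qquad t_{p_v}=M\sum_j2^j\big(e(x_j)-e(x'_j)\big).$$
The row $t_{p_v}$ vanishes on $Q_v$. Together with (8), this proves (a). The number of modes and all bit lengths are $N^{O(1)}$.

For (b), suppose $P$ is admissible and $S=S(P)$ has more than $N^{31/32}$ elements. For $v\in S$ we have $p_v\sim q_v$. By (F1) and (F2), every cluster of $Q_v$ then lies inside a cluster of $P$. This has two consequences.

First, each $v\in S$ satisfies
$$a^0_v\sim b^0_v\sim b^1_v\sim a^1_v.\tag{9}$$
The middle relation comes from $Q_v$. The outer ones come from $Q_{v'}$ for any other $v'\in S$.

Second, each non-root node $y$ that is not open satisfies
$$c[\zeta_y]\sim c[\zeta_{y^-}],\qquad a^0_y\sim a^0_{y^-},\qquad a^1_y\sim a^1_{y^-}.\tag{10}$$
To see this, follow the sequence of Lemma 3(b) from $0$ to $\gamma_y$. If $z-z'$ vanishes on $Q_v$, then $Q_v$ joins $c[\zeta_{y,z}]$ with $c[\zeta_{y,z'}]$, and therefore joins $a[\xi_{y,z}]$ with $a[\xi_{y,z'}]$. The $a$-mode of the other type is the same at $y$ and $y^-$.

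Now take the path from Lemma 4, and call its nodes at depths $[i_j,i_{j+1})$ segment $j$. By (i), (iii), (9), and (10), all modes $a^0_y,a^1_y$ of a segment lie in one cluster. Consecutive segments share one of these modes. Hence the modes $a^0_y$ at depths $i_1$ and $i_n-1$ lie in one cluster. Their row difference is
$$\psi=\sum_{i_1<i<i_n,\ \tau(i)=0}(e_{y_i}-e_{y_{i-1}}).$$

By (10), the modes $c[\zeta_y]$ of segment $j$ lie in one cluster $C_j$. These clusters are distinct. Indeed, a row difference between two segments has the form $M\sum_i\Lambda^i\gamma_{y_i}$, with at least one open $y_i$ in the sum. By Lemma 3(a), that $\gamma_{y_i}$ does not vanish, so (F1) and (F2) separate the two segments.

For $2\le j\le n-2$, it follows that
$$\psi(C_j)=\mathbf 1_{\{\tau(i_j)=0\}}-\mathbf 1_{\{\tau(i_{j+1})=0\}}.$$
By (ii), $\|\psi\|_P\ge h+1$, contradicting admissibility. ∎

### D. Main Proof for Theorem 3

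Fix an integer $k\ge1$. Take a 3-CNF formula $F$ without repeated clauses, padded so that it has $\nu=32k^2L=k^2\log N$ variables. We may assume that $\nu$ is large in terms of $k$. Divide the variables into $k$ equal blocks, and identify the assignments of each block with $[N^k]$.

*Shortening the lists.* Put $D=32k$ and $J=DN+8$. Choose independent uniformly random maps $\varphi_1,\dots,\varphi_D:[N^k]\to[N]$. We claim that, with probability at least $1-2^{-7}$, the following holds.

(∗) For all $S_1,\dots,S_D\subseteq[N]$ of size at most $N^{31/32}$, fewer than $J$ values $u$ satisfy $\varphi_j(u)\in S_j$ for every $j$.

For fixed sets, the values $u$ pass this test independently, each with probability at most $N^{-D/32}=N^{-k}$. So $J$ of them pass with probability at most $1/J!\le2^{1-J}$. A union bound over at most $2^{DN}$ choices of sets proves the claim.

*Checking the assignment.* For each $(b,j)\in[k]\times[D]$, take a copy of the selector. The copies share only $f,f'$. Let $Y(b,j,v)$ be the variable attached to $\pi_v$ in copy $(b,j)$, and consider
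$$G=\bigwedge_p\ \bigvee_{\rho\in\mathbb Z_p^k}\ \bigwedge_{\text{clauses of }F}\ \bigvee_{(b,u)}\ \bigwedge_{j\in[D]}Y(b,j,\varphi_j(u)).$$
Here $p$ ranges over the first $J^2\nu+1$ primes. The inner OR ranges over pairs such that $u\equiv\rho_b\pmod p$ and assigning $u$ to block $b$ makes a literal of the clause true. For large $\nu$, all these primes are at most $N^3$, so $G$ has size $N^{O(k)}$.

Apply Lemma 3 to $G$ to obtain a signal $\gamma$. Let $r$ be one more than the number of modes built so far. Add $r^2+1$ final modes with rows $jM\gamma$, $j\in[r^2+1]$.

*The MJS.* Let $s$ be the total number of modes, and put
$$\theta=\frac1{2s\max_{x,y}|t_x(y)|},\qquad T(x,y)=\frac1s+\theta t_x(y),\qquad\epsilon=4kD\theta.$$
The matrix $T$ is positive and stochastic. For every partition $P$,
$$\sum_{C\in P}|T(x,C)-T(y,C)|=\theta\|t_x-t_y\|_P.$$
Set $A_f=1/2$, all other $A_x=1/4$, and all $B_x=0$. The instance can be written in time $N^{O(k)}=2^{O(\nu/k)}$, with an absolute constant in the exponent.

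*If $F$ is satisfiable, the conditions of Problem 1 hold.* Let $(u_1,\dots,u_k)$ satisfy $F$. Use $Q_{\varphi_j(u_b)}$ in selector $(b,j)$, and extend canonically through the groups for $G$. The selected variables satisfy $G$, by taking $\rho_b=u_b\bmod p$. Lemma 3(b), with all its partitions equal to this one, shows that $\gamma$ vanishes.

We can therefore divide the final modes, at no cost, into enough clusters to make the total exactly $r$. By Lemma 5(a), each selector contributes at most $4\theta$ to the transition sum over ordered pairs. The other two sums are zero, since $f$ is a singleton.

*If (∗) holds and some admissible $P$ has at most $r^2$ clusters, then $F$ is satisfiable.* Two final modes share a cluster, so $\gamma$ vanishes by (F1). By Lemma 3(a), $G(S(P))$ is true. Call $u$ *listed* in block $b$ if all the variables $Y(b,j,\varphi_j(u))$ are true. By Lemma 5(b) and (∗), each block has fewer than $J$ listed values.

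There are at most $kJ^2$ differences of distinct listed values within blocks, and each has at most $k\log N$ prime divisors. Hence one of our primes divides none of them. For this prime, a tuple $\rho$ witnessing $G$ matches at most one listed value per block. These values together satisfy every clause.

*The contradiction.* We have $r\to\infty$, $\log\log r\le\log\nu+O(1)$, and $h\ge\log\nu-O_k(1)$. For large $\nu$, therefore,
$$g(r)\epsilon\le h\theta<1/4.$$
So any partition with $\eta_A,\eta_T\le g(r)\epsilon$ is admissible.

Run the hypothetical algorithm for its polynomial time bound, and accept exactly when it returns an admissible partition with at most $r^2$ clusters. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one with probability at most $2^{-7}$. The running time is $2^{O(\nu/k)}$, with a constant independent of $k$. Taking $k$ large contradicts rETH. ∎

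## Appendix C. Approximation with MSS — Proof for Theorem 4

Following [1], we first expand the reduced system back to $s$ modes. For $i\in\hat\Omega_k$, put $\tilde A_i=\hat A_k$ and $\tilde B_i=\hat B_k$.

**Lemma 6.** *We have $\|\tilde A_i-A_i\|\le\eta_A$ and $\|\tilde B_i-B_i\|\le\eta_B$. There is a stochastic matrix $\tilde T$ with $\tilde T(i,\hat\Omega_l)=\hat T(k,l)$ for $i\in\hat\Omega_k$ and $\|\tilde T(i,\cdot)-T(i,\cdot)\|_1\le\eta_T$.*

*Proof.* Convexity and (1) give the first two bounds, as well as $\sum_l|T(i,\hat\Omega_l)-\hat T(k,l)|\le\eta_T$. Within each cluster, adjust row $i$ to the required total by only increasing or only decreasing its entries. ∎

**Main Proof for Theorem 4.** For a vector $y$ determined by $\omega_0,\dots,\omega_t$, put $|y|_t=(\mathbb E\,y^\top X_{\omega_t}y)^{1/2}$. By (4), this lies between the $L^2$ norm of $y$ and $\kappa$ times that norm, and $|A_{\omega_t}y|_{t+1}\le\lambda|y|_t$. Under mode synchrony, Lemma 6 gives
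$$|\hat x_{t+1}|_{t+1}\le\lambda_0|\hat x_t|_t+\kappa\bar B\bar u,$$
$$|x_{t+1}-\hat x_{t+1}|_{t+1}\le\lambda|x_t-\hat x_t|_t+\kappa\eta_A|\hat x_t|_t+\kappa\eta_B\bar u.$$
The first recursion yields $|\hat x_t|_t\le\kappa\lambda_0^t\|x_0\|+\kappa\bar B\bar u/(1-\lambda_0)$. Substituting into the second and summing proves (T1).

For (T2), note that
$$\sum_j\tilde T(i,j)X_j\preceq(1+\kappa^2\eta_T/2)\sum_jT(i,j)X_j.$$
Thus both $(\tilde A,T)$ and $(\tilde A,\tilde T)$ satisfy (4) with $\lambda_1$ in place of $\lambda$.

Couple $\omega$ to a $\tilde T$-chain $\tilde\omega$ with $\tilde\omega_0=\omega_0$. Use maximal one-step couplings until the first disagreement time $\sigma$, and independent steps afterwards. Let $y_t$ and $z_t$ start at $x_0$ and evolve by the matrices $\tilde A_i$ along $\omega$ and $\tilde\omega$, respectively. Since $\tilde T$ lumps to $\hat T$, the law of $z_t$ is $\hat p_t$. Also, $y_t=z_t$ on $\{\sigma\ge t\}$.

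Fix $1\le j<t$. The history through time $j-1$ determines $y_j$, and given this history, $\sigma=j$ has probability at most $\eta_T/2$. Applying the Lyapunov bound and Jensen's inequality before and after time $j$ gives
$$\mathbb E\big[\|y_t\|^\ell\mathbf 1_{\{\sigma=j\}}\big]\le\frac{\eta_T}2\big(\kappa^2\lambda_1^t\|x_0\|\big)^\ell.$$
The same holds for $z_t$. Summing over $j$ and using Minkowski's inequality,
$$\big(\mathbb E\|y_t-z_t\|^\ell\big)^{1/\ell}\le2\kappa^2\lambda_1^t\|x_0\|(t\eta_T/2)^{1/\ell}.$$
Adding the bound on $x_t-y_t$ from (T1) proves (T2). ∎
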